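# Porosity and pathwise convergence in stochastic feasibility problems with separable range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski studied sequences of random nonexpansive mappings with values in a bounded, closed and convex set $F$. They showed that, outside a σ-porous set, the products of the *mean* operators are uniformly weakly ergodic. In the same pseudo-metric space, and for separable $F$, we prove this for the random mappings themselves, uniformly over all samples taken from one set of full measure. The exceptional set is σ-porous under a geometric condition. This condition holds in Hilbert spaces, in $L^p$ for $1<p<\infty$, in every separable Banach space after an arbitrarily small change of norm, and in $C_0(L)$ when $F$ has interior points. In an arbitrary Banach space the exceptional set is meager. The main step is to show, with exceptional sets of the same kind, that nonexpansive mappings are extreme up to translations. Separability cannot be omitted.

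**Mathematics Subject Classification (2020):** 46B20, 47H09, 47H40, 47J25, 54E52.

**Keywords:** Extreme point, nonexpansive mapping, porous set, random product, stochastic feasibility problem, weak ergodicity.

## 1. Introduction and background

A stochastic feasibility problem asks for a point which is fixed by almost every member of a measurable family of mappings. The generic methods of [9] and [3], and their porosity version in [4], iterate the mean of the family, so that each step requires an integral. We show that for most problems with separable range a single sample may be used in place of each integral. Both consistent and inconsistent problems are treated.

We first fix the terminology. Open balls in a complete pseudo-metric space $Y$ are denoted by $\mathbb B(y,r)$. A set $E\subset Y$ is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $\alpha r$ which misses $E$. Countable unions of porous sets are *σ-porous*. Such sets are meager.

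We use the spaces of [4]. Let $X$ be a real Banach space, let $F\subset X$ be nonempty, bounded, closed and convex, and let $F\subset K\subset X$. Let $(\Omega,\mathcal A,\mu)$ be a probability space. The set $\mathcal N$ of nonexpansive mappings $K\to F$ carries the metric
$$\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|.$$
The set $\mathcal N_\Omega$ consists of those $T:\Omega\to\mathcal N$ for which $\omega\mapsto T(\omega)x$ is strongly measurable for every $x\in K$. The *mean* $\widetilde T\in\mathcal N$ of such a family is given by $\widetilde Tx=\int_\Omega T(\omega)x\,d\mu(\omega)$. Finally, $\mathcal M_\Omega$ is the set of sequences in $\mathcal N_\Omega$. The last two sets are complete with respect to the pseudo-metrics
$$\rho_{\mathcal N_\Omega}(T,S)=\rho(\widetilde T,\widetilde S),\qquad \rho_{\mathcal M_\Omega}(\{T_n\},\{S_n\})=\sup_n\rho(\widetilde{T_n},\widetilde{S_n}).$$

By [4, Theorem 2.1], for all $\{T_n\}$ outside a σ-porous subset of $\mathcal M_\Omega$,
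$$\operatorname{diam}\,\widetilde{T_{s(n)}}\cdots\widetilde{T_{s(1)}}(K)\to0\quad\text{uniformly in } s:\mathbb N\to\mathbb N. \tag{1.1}$$
By [4, Theorem 2.2], for all $T$ outside a σ-porous subset of $\mathcal N_\Omega$, the powers of $\widetilde T$ converge uniformly to a fixed point. Deterministic predecessors of these results can be found in [6], [14] and [15].

Property (1.1) alone gives no information about samples. Let $K=F=[-1,1]$ and let $T(\omega)x=\pm x$ with equal probabilities. Then $\widetilde T=0$, but every sampled product is an isometry. Moreover, $T$ is at distance zero from the constant family $0$. Thus a ball around a family of strict contractions, the usual source of holes, need not exclude such behavior.

Our holes come instead from a result on extreme points. We call $A\in\mathcal N$ *extreme up to translations* if every $g:K\to X$ with $A+g\in\mathcal N$ and $A-g\in\mathcal N$ is constant on $F$.

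Two earlier results are close to ours. Bargetz, Dymond and Pirk [2, Theorem 1.2] proved for $K=F$ that the mappings occurring in convex decompositions of a typical $A$ form a σ-upper porous set. For separable $F$, Theorem 2.3 below shows that they are all translates of $A$. Kirchheim, Spadaro and Székelyhidi [12, Theorem 2.4] proved that a Baire typical nonexpansive mapping of an $n$-dimensional Riemannian manifold into $\mathbb R^n$ preserves the lengths of curves. In that setting this yields extremality up to translations, but no porosity. For random iterations in Euclidean spaces, and for invariant measures as solutions of inconsistent problems, see [11].

We now describe our geometric condition. For $\phi\in X^*$ and $\lambda\ge0$, set
$$\sigma_\phi(\lambda)=\sup\{\|u\|+\lambda|\phi(w)|-1:\ \|u+w\|\le1,\ \|u-w\|\le1\}. \tag{1.2}$$
This function is continuous, convex and nondecreasing, and $\sigma_\phi(0)=0$. We call $\phi$ a *Dini functional* if $\int_0^1\sigma_\phi(\lambda)\lambda^{-2}d\lambda<\infty$. Scalar multiples of Dini functionals are again Dini functionals. We say that **condition (P)** holds if at least one of the following is true.

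- **(P1)** The Dini functionals separate the points of $X$.
- **(P2)** $X=C_0(L)$ for a locally compact Hausdorff space $L$, and $F$ has nonempty interior.

**Example 1.1.** (i) Suppose that the modulus of convexity of $X$ is bounded below by a positive multiple of $\varepsilon^q$, where $q\ge2$. Then $\|u\|\le1-c\|w\|^q$ in (1.2) for some $c>0$. Hence $\sigma_\phi(\lambda)=O(\lambda^{q/(q-1)})$ for every $\phi$, and (P1) holds. This covers Hilbert spaces and, by [10], the spaces $L^p$ with $1<p<\infty$.

(ii) Let $X$ be separable, let $\varepsilon>0$, and let $\phi_1,\phi_2,\dots$ be functionals of norm at most one which separate points. The classical renorming
$$|x|^2=\|x\|^2+\varepsilon^2\sum_n4^{-n}\phi_n(x)^2$$
satisfies $\|x\|\le|x|\le(1+\varepsilon)\|x\|$. If $|u\pm w|\le1$, then averaging the squares gives $|u|^2+\varepsilon^24^{-n}\phi_n(w)^2\le1$. By the Cauchy–Schwarz inequality, $\sigma_{\phi_n}(\lambda)=O(\lambda^2)$ for the new norm. So $(X,|\cdot|)$ satisfies (P1). Nonexpansiveness then refers to the new norm.

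The results are stated in Section 2. Section 3 contains seven lemmata, from which the theorems are derived in Section 4.

## 2. Statements of the main results

An *almost common fixed point* of $\{T_n\}\in\mathcal M_\Omega$ is a point $x\in K$ such that $T_n(\omega)x=x$ for every $n$ and almost every $\omega$.

**Theorem 2.1.** *Let $F$ be separable. There is a set $\mathcal F\subset\mathcal M_\Omega$, whose complement is meager, and is σ-porous if* (P) *holds, such that each $\{T_n\}\in\mathcal F$ admits a set $\Omega_0\in\mathcal A$ of measure one with the following properties.*

(a) *There are bounded, strongly measurable $\xi_n:\Omega\to X$ of mean zero such that*
$$T_n(\omega)x=\widetilde{T_n}x+\xi_n(\omega)\qquad(n\ge1,\ \omega\in\Omega_0,\ x\in F).$$

(b) *Let $\mathcal S$ be the convex hull of all the mappings $\widetilde{T_n}$ and $T_n(\omega)$, where $n\ge1$ and $\omega\in\Omega_0$. For every $\varepsilon>0$ there is an integer $N$ such that*
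$$\|S_n\cdots S_1x-S_n\cdots S_1y\|<\varepsilon$$
*whenever $n\ge N$, $S_1,\dots,S_n\in\mathcal S$ and $x,y\in K$.*

(c) *There is at most one almost common fixed point. If it exists, then $S_n\cdots S_1x$ converges to it, uniformly in $x\in K$ and in $S_1,S_2,\ldots\in\mathcal S$.*

The choice $S_i=\widetilde{T_{s(i)}}$ in (b) gives (1.1). One may equally well take single samples $S_i=T_{s(i)}(\omega_i)$, or averages of finitely many samples. The points $\omega_i\in\Omega_0$ are arbitrary; in particular, no independence is needed.

**Theorem 2.2.** *Let $F$ be separable. There is a set $\mathcal F\subset\mathcal N_\Omega$, whose complement is meager, and is σ-porous if* (P) *holds, such that for each $T\in\mathcal F$ the constant sequence $T_n=T$ satisfies* (a)–(c). *Moreover, $\widetilde T$ has a unique fixed point $x_T$, and $\widetilde T^nx\to x_T$ uniformly on $K$. If $\omega_1,\omega_2,\dots$ are independent with law $\mu$, then the following also hold.*

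(d) *The Markov chain $y_n=T(\omega_n)y_{n-1}$ has exactly one invariant Borel probability measure on $F$, and converges to it in distribution for every $y_0\in K$.*

(e) *Almost surely, the iterates $x_n=\frac1n\sum_{i=1}^nT(\omega_i)x_{n-1}$ converge to $x_T$, uniformly in $x_0\in K$.*

For separable $F$ and under (P), these theorems contain Theorems 2.1 and 2.2 of [4]. Without (P) we obtain the stronger conclusions only on a residual set. Both theorems rest on the following one.

**Theorem 2.3.** *Let $F$ be separable. The mappings which are not extreme up to translations form a meager subset of $\mathcal N$. If* (P) *holds, then this subset is σ-porous.*

## 3. Auxiliary results

Put $D=1+\operatorname{diam}F$. For distinct $a,b\in F$, a functional $\phi$ of norm one and $\kappa>0$, let $\mathcal E=\mathcal E(a,b,\phi,\kappa)$ be the set of all $A\in\mathcal N$ for which some $g:K\to X$ satisfies
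$$A\pm g\in\mathcal N,\qquad\phi(g(b)-g(a))\ge\kappa. \tag{3.1}$$
Such a $g$ is nonexpansive. For $x,y\in K$ we also have
$$g(y)-g(x)=z^+-z^-,\quad\text{where } z^\pm=\tfrac12\big((A\pm g)y+(A\mp g)x\big)\in F. \tag{3.2}$$

These data are fixed in Lemmata 3.1–3.5. Dilating $K$ and $F$ multiplies $\rho$ and $\kappa$ by a constant and affects neither porosity nor (P). So we assume that $\|b-a\|=1$. We also assume that $\kappa\le1$, since otherwise $\mathcal E$ is empty. Set $p(t)=a+t(b-a)$ for $t\in[0,1]$.

For $m\ge0$, let $\mathcal D_m$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-m}$. For $I=[t_I^-,t_I^+]$ with midpoint $t_I$, and for $f:[0,1]\to\mathbb R$, put
$$\Delta_If=f(t_I^-)-2f(t_I)+f(t_I^+),\qquad W_m(f)=\Big(2^m\sum_{I\in\mathcal D_m}(\Delta_If)^2\Big)^{1/2}.$$
Each $W_m$ is a seminorm. For $B\in\mathcal N$ we write $W_m(B)=W_m(\phi\circ B\circ p)$. Then
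$$|W_m(B)-W_m(B')|\le4\cdot2^m\rho(B,B'),\qquad\sum_{m\ge0}W_m(B)^2\le1. \tag{3.3}$$
The first inequality is immediate. For the second, let $f=\phi\circ B\circ p$ and $Q_m=2^m\sum_{I\in\mathcal D_m}(f(t_I^+)-f(t_I^-))^2$. Then $0\le Q_m\le1$ and $Q_{m+1}-Q_m=W_m(f)^2$.

Thus a nonexpansive mapping can oscillate substantially at only boundedly many scales. This principle is familiar from quantitative differentiation; compare [5]. We shall use $g$ to create an oscillation at a prescribed scale. Turning non-extremality into oscillation is the idea behind the Baire category method for differential inclusions; see [12] and its references. To obtain porosity, we need a perturbation whose size is proportional to the scale.

**Lemma 3.1.** *Let $0<c\le1\le C$.*

(i) *Suppose that for each $A\in\mathcal E$ and $r>0$ there are arbitrarily large $m$ such that some $B\in\mathbb B(A,r)$ has $W_m(B)\ge c$. Then $\mathcal E$ is nowhere dense.*

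(ii) *Suppose that for each $A\in\mathcal E$ and each $m\ge0$ some $B\in\mathcal N$ satisfies $\rho(A,B)\le C2^{-m}$ and $W_m(B)\ge c$. Then $\mathcal E$ is porous.*

*Proof.* Let $k=\lceil4/c^2\rceil$. By (3.3), no $B\in\mathcal N$ has $W_m(B)>c/2$ for $k$ different values of $m$.

(i) Suppose that $\mathcal E$ is dense in a nonempty open set $U_0$. By the hypothesis and the continuity of $W_m$, we find successively nonempty open sets $U_0\supset U_1\supset\dots\supset U_k$ and integers $m_1<\dots<m_k$ with $W_{m_i}>c/2$ on $U_i$. Any element of $U_k$ gives a contradiction.

(ii) Set $\theta=c/(64C)$, and consider a ball $\mathbb B(A_0,r)$ with $r\le1$. Suppose that $\mathbb B(A_0,r/4)$ contains some $A\in\mathcal E$. Choose $m$ with $r/8<C2^{-m}\le r/4$, and let $A_1$ be the mapping which the hypothesis provides for $A$ and $m$. Then $\mathbb B(A_1,\theta r)\subset\mathbb B(A_0,r)$. On the smaller ball, (3.3) gives
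$$W_m>c-4\cdot2^m\theta r>c/2.$$

Repeat this step with $\mathbb B(A_1,\theta r)$, and continue as long as possible. The balls are nested, and the values of $m$ increase strictly because $\theta/4<1/8$. Hence the step cannot be performed $k$ times. So for some $j<k$ the ball $\mathbb B(A_j,\theta^jr/4)\subset\mathbb B(A_0,r)$ misses $\mathcal E$. This is porosity with $\alpha=\theta^k/4$ and $r_0=1$. □

Our perturbations use radial cut-offs, a standard tool in this area; see, for instance, [1] and [8]. Given $\chi:[0,\infty)\to[0,1]$, put
$$\Psi_\chi(u,v)=u+\chi(\|u-v\|)(v-u).$$
This point lies in $F$ whenever $u,v\in F$.

**Lemma 3.2.** *Let $\chi$ be Lipschitz and of class $C^1$ outside a finite set. Let $\vartheta:[0,\infty)\to[0,\infty)$ satisfy $R|\chi'(R)|\le\vartheta(R)$ outside that set. Let $u,v$ be Lipschitz curves in a finite-dimensional subspace of $X$, and put $R=\|u-v\|$. Then $\Psi_\chi(u,v)$ is a Lipschitz curve and, almost everywhere,*
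$$\|\Psi_\chi(u,v)'\|\le(1-\chi(R))\|u'\|+\chi(R)\|v'\|+\vartheta(R)(\|u'\|+\|v'\|).$$

*Proof.* The derivative equals $(1-\chi(R))u'+\chi(R)v'+(\chi\circ R)'(v-u)$. On each of the finitely many exceptional level sets of $R$ we have $(\chi\circ R)'=0$ almost everywhere. Elsewhere the chain rule applies almost everywhere, and $|R'|\le\|u'\|+\|v'\|$. □

**Lemma 3.3.** *In every Banach space, $\mathcal E$ is nowhere dense.*

*Proof.* We check Lemma 3.1(i) with $c=\kappa/4$. Let $A,g$ satisfy (3.1) and let $r>0$. Choose $\theta\in(0,1/2]$ with $\theta D<r$. Put $\varepsilon=\theta e^{-2/\theta}$ and $\lambda=\varepsilon/(3D)$. Fix a power of two $n\ge3/\varepsilon$, and let $m$ be any integer with $2^{-m}\le\lambda/n^2$.

*Step 1: an oscillating curve.* Let $\bar A$ and $\bar g$ be the piecewise affine interpolants of $A\circ p$ and $g\circ p$ at the points $j/n$. Their slopes $u_j$ and $w_j$ on $[(j-1)/n,j/n]$ satisfy $\|u_j\pm w_j\|\le1$. By (3.2), $w_j=n(z_j^+-z_j^-)$ with $z_j^\pm\in F$. Let
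$$z=\frac1{2n}\sum_{j=1}^n(z_j^++z_j^-).$$
Then $z+sw_j\in F$ for $|s|\le1/(2n^2)$. With $\zeta(t)=\operatorname{dist}(t,2^{-m}\mathbb Z)$, define
$$\gamma(t)=(1-\lambda)\big(\bar A(t)+\zeta(t)w_j\big)+\lambda z,\qquad t\in[(j-1)/n,j/n].$$
Since $\zeta\le\lambda/(2n^2)$, this curve lies in $F$. It is continuous because $\zeta(j/n)=0$. Its slopes are $(1-\lambda)(u_j\pm w_j)$, so it is nonexpansive. Moreover,
$$\|\gamma(t)-A(p(t))\|\le1/n+2^{-m}+\lambda D\le\varepsilon. \tag{3.4}$$
If $I\in\mathcal D_m$ lies in the $j$th interval, then $\Delta_I(\phi\circ\gamma)=-(1-\lambda)2^{-m}\phi(w_j)$. Therefore
$$W_m(\phi\circ\gamma)=(1-\lambda)\Big(\frac1n\sum_j\phi(w_j)^2\Big)^{1/2}\ge(1-\lambda)\,\phi(g(b)-g(a))\ge\frac\kappa2.$$

*Step 2: gluing.* Choose $\phi_0\in X^*$ with $\|\phi_0\|=\phi_0(b-a)=1$, and let $\tau(x)$ be the point of $[0,1]$ nearest to $\phi_0(x-a)$. Then $\gamma\circ\tau\in\mathcal N$ and $\tau(p(t))=t$.

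Let $\chi=1$ on $[0,\varepsilon]$, let $\chi(R)=1-\frac\theta2\log(R/\varepsilon)$ on $[\varepsilon,\theta]$, and let $\chi=0$ on $[\theta,\infty)$. Lemma 3.2, applied to segments with $\vartheta=\theta/2$, gives
$$\|\Psi_\chi(u,v)-\Psi_\chi(\hat u,\hat v)\|\le(1+\theta)\max\{\|u-\hat u\|,\|v-\hat v\|\}.$$
Hence the formula
$$Bx=(1-\theta)\Psi_\chi\big(Ax,\gamma(\tau(x))\big)+\theta z$$
defines an element of $\mathcal N$. Since $R\chi(R)\le\theta$, we have $\rho(A,B)\le\theta D<r$. By (3.4), $B\circ p=(1-\theta)\gamma+\theta z$. Thus $W_m(B)\ge\kappa/4$. □

In this proof the scale of the oscillation is exponentially smaller than the perturbation. The next two lemmata remove this loss under (P). The first is based on a discrete form of F. Riesz's rising sun argument.

**Lemma 3.4.** *Let $f:[0,1]\to\mathbb R$ be nonexpansive with $f(1)-f(0)\ge\kappa$. Let $m\ge0$ and $\ell=2^{-m}$. Then there are a nonempty family $\mathcal J\subset\mathcal D_m$ and a nonexpansive $\eta:\mathbb R\to[0,\ell]$ such that $\eta(f(t_I))=0$ for $I\in\mathcal J$,*
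$$f(t_J)-f(t_I)\ge\tfrac\kappa4(t_J-t_I)\qquad(I,J\in\mathcal J,\ t_I<t_J), \tag{3.5}$$
*and*
$$\Big(2^m\sum_{I\in\mathcal J}\big(\Delta_I(\eta\circ f)\big)^2\Big)^{1/2}\ge\frac{\kappa^2}9. \tag{3.6}$$

*Proof.* Put $v_j=f(j\ell)-\kappa j\ell/2$ for $0\le j\le2^m$. Call $j\ge1$ a record if $v_j>v_i$ for all $i<j$. Since $v_{2^m}-v_0\ge\kappa/2$ and $v_j-v_{j-1}\le\ell$, there are at least $\kappa/(2\ell)$ records.

Keep every $q$th record, starting with the first, where $q=\lceil8/\kappa\rceil\le9/\kappa$. Let $\mathcal J$ consist of the intervals $[(j-1)\ell,j\ell]$ with $j$ kept. It has at least $\kappa^2/(18\ell)$ members. If $i<j$ are kept and $I,J$ are their intervals, then $j-i\ge8/\kappa$, and so
$$f(t_J)-f(t_I)\ge\tfrac\kappa2(j-i)\ell-\ell\ge\tfrac\kappa4(j-i)\ell\ge2\ell.$$
This proves (3.5).

Let $\eta(s)=\min\{\ell,\min_{I\in\mathcal J}|s-f(t_I)|\}$. For $t\in I\in\mathcal J$ we have $|f(t)-f(t_I)|\le\ell/2$, and hence $\eta(f(t))=|f(t)-f(t_I)|$. The record property now gives
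$$\Delta_I(\eta\circ f)\ge f(t_I^+)-f(t_I^-)\ge\kappa\ell/2.$$
So the square of the left-hand side of (3.6) is at least $\kappa^4/72$. □

**Lemma 3.5.** *Suppose that $\phi$ is a Dini functional, or that* (P2) *holds and $\phi$ is evaluation at a point of $L$. Then $\mathcal E$ is porous.*

*Proof.* We check Lemma 3.1(ii). Let $A,g$ satisfy (3.1), let $m\ge0$ and put $\ell=2^{-m}$. Set $\psi=\phi\circ g$ and $f=\psi\circ p$, and take $\mathcal J$ and $\eta$ from Lemma 3.4. Assume first that $\phi$ is a Dini functional.

*Step 1: the cut-off.* Put $M=4/\kappa+D$, $h=M\ell$ and $E(s)=\sigma_\phi(4Ms)$. The quotient $E(s)/s$ is nondecreasing, so the Dini condition forces it to tend to $0$ as $s\to0$. Choose $s_0\in(0,1/2]$, depending only on $\phi$ and $M$, such that
$$E(s)\le s/2\ \text{ on }(0,s_0],\qquad\int_0^{s_0}\frac{E(s)}{s^2}\,ds\le\frac14.$$
The function
$$s\mapsto h\exp\int_s^{s_0}\frac{dt}{t-E(t)}$$
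is a decreasing bijection of $(0,s_0]$ onto $[h,\infty)$. Let $\chi$ be its inverse on $[h,\infty)$, and let $\chi=s_0$ on $[0,h]$. Then
$$-R\chi'(R)=\chi(R)-E(\chi(R))\qquad(R>h).$$
So $\chi$ is Lipschitz, and Lemma 3.2 applies with $\vartheta=\chi-E\circ\chi$. The inequality $\frac1{t-E(t)}\le\frac1t+\frac{2E(t)}{t^2}$ yields
$$R\chi(R)\le hs_0e^{1/2}\le h\qquad(R\ge0). \tag{3.7}$$

*Step 2: two perturbations.* Let $\gamma_0:\mathbb R\to F$ satisfy $\gamma_0(f(t_I))=A(p(t_I))$ for $I\in\mathcal J$, be affine between consecutive nodes, and be constant on the two remaining half-lines. By (3.5), it is $(4/\kappa)$-Lipschitz. Write $g(b)-g(a)=z^+-z^-$ as in (3.2), and put
$$\gamma_\pm(s)=(1-\eta(s))\gamma_0(s)+\eta(s)z^\pm.$$
These are $M$-Lipschitz curves in $F$ whose values span a finite-dimensional subspace. Define $B_\pm:K\to F$ by
$$B_\pm x=\Psi_\chi\big(Ax,\gamma_\pm(\psi(x))\big).$$
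By (3.7), $\|B_\pm x-Ax\|\le M\ell$ for all $x\in K$.

*Step 3: $B_\pm$ are nonexpansive.* Fix $x,y\in K$, and put $U=\|Ax-Ay\|$ and $V=|\psi(x)-\psi(y)|$. Since $A\pm g$ are nonexpansive, (1.2) gives
$$U+4MsV\le(1+E(s))\|x-y\|\qquad(s\ge0). \tag{3.8}$$
Apply Lemma 3.2 on $[0,1]$ to
$$u(t)=(1-t)Ax+tAy,\qquad v(t)=\gamma_\pm\big((1-t)\psi(x)+t\psi(y)\big).$$
Write $s=\chi(\|u(t)-v(t)\|)$. Using $E(s)\le1/2$ and (3.8), we obtain for almost every $t$
$$\begin{aligned}\|\Psi_\chi(u,v)'(t)\|&\le(1-s)U+sMV+(s-E(s))(U+MV)\\&\le(1-E(s))U+2MsV\\&\le(1-E(s))(U+4MsV)\\&\le(1-E(s)^2)\|x-y\|.\end{aligned}$$
Integration shows that $B_\pm\in\mathcal N$.

*Step 4: the oscillation.* Let $t\in I\in\mathcal J$. Since $\gamma_\pm(f(t_I))=A(p(t_I))$, we have
$$\|A(p(t))-\gamma_\pm(f(t))\|\le\ell/2+M\ell/2\le h.$$
So the cut-off equals $s_0$ at these points, and
$$B_+(p(t))-B_-(p(t))=s_0\,\eta(f(t))\,(z^+-z^-).$$
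By (3.1) and (3.6), $W_m(B_+)+W_m(B_-)\ge s_0\kappa^3/9$. Thus one of $B_\pm$ meets the requirements of Lemma 3.1(ii), with $C=M$ and $c=s_0\kappa^3/18$. These constants do not depend on $A$ or $m$.

Now assume that (P2) holds and that $\phi$ is a point evaluation. Let $F$ contain the closed ball of center $z_0$ and radius $\delta\in(0,1]$. Put $\bar\eta=\eta-\eta(0)$. For $x\in K$, let $Hx\in C_0(L)$ be the composition of the function $g(x)\in C_0(L)$ with $\bar\eta$. Then $\|Hx\|\le\ell$ and, pointwise on $L$,
$$|Ax-Ay|+|Hx-Hy|\le|Ax-Ay|+|g(x)-g(y)|\le\|x-y\|.$$
Hence the mappings
$$B_\pm=\frac{\delta A+\ell\,(z_0\pm\delta\ell^{-1}H)}{\delta+\ell}$$
belong to $\mathcal N$, and $\rho(A,B_\pm)\le D\ell/\delta$. Furthermore,
$$\phi\circ(B_+-B_-)\circ p=\frac{2\delta}{\delta+\ell}\,\bar\eta\circ f,\qquad\frac{2\delta}{\delta+\ell}\ge\delta.$$
By (3.6), Lemma 3.1(ii) applies with $C=D/\delta$ and $c=\delta\kappa^2/18$. □

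We now return to random mappings.

**Lemma 3.6.** *Let $F$ be separable, let $T\in\mathcal N_\Omega$, and suppose that $\widetilde T$ is extreme up to translations. Fix $z_0\in F$ and put $\xi(\omega)=T(\omega)z_0-\widetilde Tz_0$. Then, for almost every $\omega$, the equality $T(\omega)x=\widetilde Tx+\xi(\omega)$ holds for all $x\in F$.*

*Proof.* For $G\in\mathcal A$, put $g(x)=\int_G(T(\omega)x-\widetilde Tx)\,d\mu(\omega)$. Then $\widetilde T+g$ is the mean of the family which equals $T$ on $G$ and $\widetilde T$ elsewhere. Exchanging $G$ and its complement gives a family with mean $\widetilde T-g$. Hence $\widetilde T\pm g\in\mathcal N$, and $g$ is constant on $F$.

It follows that, for fixed $x\in F$, the function $\omega\mapsto T(\omega)x-\widetilde Tx-\xi(\omega)$ has integral zero over every $G\in\mathcal A$. So it vanishes almost everywhere. We apply this to a countable dense subset of $F$ and use continuity in $x$. □

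The last lemma is the contractivity argument of Reich and Zaslavski [14]; see also [15] and [4]. We include its short proof.

**Lemma 3.7.** *For $k\ge1$, let $\mathcal R_k$ be the set of all $\{T_n\}\in\mathcal M_\Omega$ for which there is $\beta\in(0,1)$ such that*
$$\|\widetilde{T_n}x-\widetilde{T_n}y\|\le\beta\|x-y\|\qquad(n\ge1,\ x,y\in K,\ \|x-y\|\ge1/k). \tag{3.9}$$
*Then $\mathcal M_\Omega\setminus\mathcal R_k$ is porous. The analogous statement holds in $\mathcal N_\Omega$.*

*Proof.* Let $\{T_n\}\in\mathcal M_\Omega$, $r\in(0,1]$ and $z_0\in F$. Put $\theta=r/(2D)$ and $T_n'=(1-\theta)T_n+\theta z_0$. The ball of center $\{T_n'\}$ and radius $\theta/(4k)=r/(8kD)$ lies in $\mathbb B(\{T_n\},r)$. If $\{S_n\}$ belongs to it and $\|x-y\|\ge1/k$, then
$$\|\widetilde{S_n}x-\widetilde{S_n}y\|\le(1-\theta)\|x-y\|+\frac\theta{2k}\le\Big(1-\frac\theta2\Big)\|x-y\|.$$
So this ball lies in $\mathcal R_k$. For $\mathcal N_\Omega$, omit the index $n$. □

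## 4. Proofs of the main results

*Proof of Theorem 2.3.* Let $\Phi$ consist of the Dini functionals of norm one if (P1) holds, of the point evaluations if only (P2) holds, and of all functionals of norm one otherwise. The open sets $\{\phi\ne0\}$, $\phi\in\Phi$, cover the separable metric space $(F-F)\setminus\{0\}$. So do those belonging to some countable family $\Phi_0\subset\Phi$. Let $F_0$ be a countable dense subset of $F$.

Suppose that $A\pm g\in\mathcal N$ and that $g$ is not constant on $F$. By continuity, $g(a)\ne g(b)$ for some $a,b\in F_0$. By (3.2), some $\phi\in\Phi_0$ does not vanish at $g(b)-g(a)$. Replacing $g$ by $-g$ if necessary, we get $A\in\mathcal E(a,b,\phi,1/k)$ for some integer $k\ge1$.

There are countably many such sets. They are nowhere dense by Lemma 3.3, and under (P) they are porous by Lemma 3.5. □

*Proof of Theorem 2.1.* Define $\pi_n:\mathcal M_\Omega\to\mathcal N$ by $\pi_n(\{T_i\})=\widetilde{T_n}$. Suppose that $\mathcal G\subset\mathcal N$, $r'\le r$ and
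$$\mathbb B(B,r')\subset\mathbb B(\widetilde{T_n},r)\setminus\mathcal G.$$
Replace the $n$th term of $\{T_i\}$ by the constant family $B$. The ball of radius $r'$ around the new sequence lies in $\mathbb B(\{T_i\},r)$ and misses $\pi_n^{-1}(\mathcal G)$. Hence $\pi_n^{-1}$ preserves both porosity and nowhere density.

Let $\mathcal F$ consist of the sequences in $\bigcap_k\mathcal R_k$ all of whose means are extreme up to translations. By Theorem 2.3 and Lemma 3.7, its complement is meager, and is σ-porous under (P).

Let $\{T_n\}\in\mathcal F$. Lemma 3.6, applied to every $T_n$, gives a set $\Omega_0$ of measure one for which (a) holds.

Given $\varepsilon>0$, take $k>1/\varepsilon$ and $\beta$ as in (3.9). By (a) and convexity, every $S\in\mathcal S$ satisfies $\|Sx-Sy\|\le\beta\|x-y\|$ for all $x,y\in F$ with $\|x-y\|\ge1/k$. Each $S\in\mathcal S$ is also nonexpansive and maps $K$ into $F$. By induction,
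$$\|S_n\cdots S_1x-S_n\cdots S_1y\|\le\max\{1/k,\ \beta^{n-1}D\}\qquad(x,y\in K).$$
This proves (b).

An almost common fixed point is fixed by $\widetilde{T_1}$, so by (b) there is at most one. If such a point $x_*$ exists, we remove a null set from $\Omega_0$ so that every $S\in\mathcal S$ fixes it. Then (c) follows from (b) with $y=x_*$. □

*Proof of Theorem 2.2.* Let $\mathcal F$ consist of those $T$ whose mean is extreme up to translations and satisfies (3.9) for every $k$, with some $\beta=\beta(k)<1$. The mapping $T\mapsto\widetilde T$ preserves distances and is onto $\mathcal N$. So the complement of $\mathcal F$ is as claimed, by Theorem 2.3 and Lemma 3.7. The preceding proof gives (a)–(c).

For $S_1,S_2,\ldots\in\mathcal S$, the sets $S_1\cdots S_n(K)$ decrease, and their diameters tend to zero by (b). Hence $S_1\cdots S_nx$ converges, uniformly on $K$, to a point of $F$ which does not depend on $x$. For $S_i=\widetilde T$ we call this point $x_T$. It is fixed by $\widetilde T$, by continuity, and it is the only fixed point by (b).

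For (d) we use the classical backward iteration argument; see [7]. By (a), the mapping $(\omega,x)\mapsto T(\omega)x$ is jointly measurable on $\Omega_0\times F$. Therefore
$$Z(\omega_1,\omega_2,\dots)=\lim_nT(\omega_1)\cdots T(\omega_n)x$$
is measurable on $\Omega_0^{\mathbb N}$. Since $Z(\omega_1,\omega_2,\dots)=T(\omega_1)Z(\omega_2,\omega_3,\dots)$, its law $\nu$ is invariant. The point $y_n$ has the same law as $T(\omega_1)\cdots T(\omega_n)y_0$. Hence $\mathbb Ef(y_n)\to\int f\,d\nu$ for every bounded continuous $f$ on $F$ and every $y_0\in K$. Integrating over $y_0$ with respect to any invariant probability measure $\nu'$ gives $\int f\,d\nu'=\int f\,d\nu$. Thus $\nu'=\nu$.

For (e), put $\bar\xi_n=\frac1n\sum_{i=1}^n\xi(\omega_i)$. Averages of independent, identically distributed, Bochner integrable random vectors converge almost surely to their mean [13, Corollary 7.10]. So almost surely $\bar\xi_n\to0$ and all $\omega_i$ lie in $\Omega_0$. On this event, (a) gives $x_n=\widetilde Tx_{n-1}+\bar\xi_n$ for $n\ge2$. With $\varepsilon$ and $N$ as in (b), we obtain for $n\ge1$
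$$\|x_{n+N}-x_T\|\le\|\widetilde T^Nx_n-x_T\|+\sum_{i=n+1}^{n+N}\|\bar\xi_i\|<\varepsilon+\sum_{i=n+1}^{n+N}\|\bar\xi_i\|.$$
The last sum tends to zero and does not depend on $x_0$. □

In the next two remarks we use the following observation. A residual set contains a dense $G_\delta$ set, and a $G_\delta$ set contains every point at distance zero from one of its points.

**Remark 4.1.** Separability cannot be omitted from Theorems 2.1 and 2.2, even under (P). Let $\Omega=[0,1]$ with Lebesgue measure. Let $X=c_0([0,1])$, where the index set is discrete, and let $K=F$ be its closed unit ball.

For $A\in\mathcal N$, let $T^A(\omega)x$ be obtained from $Ax$ by replacing its $\omega$th coordinate with that of $x$. Then $T^A(\omega)\in\mathcal N$. For fixed $x$ we have $T^A(\omega)x=Ax$ for all but countably many $\omega$. So $T^A\in\mathcal N_\Omega$, and its mean is $A$. All powers of $T^A(\omega)$ preserve the $\omega$th coordinate, so (b) fails for every nonempty $\Omega_0$. Thus every element of $\mathcal N_\Omega$ or $\mathcal M_\Omega$ is at distance zero from one which violates (b), and (b) holds on no residual set.

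**Remark 4.2.** The term $\xi$ in (a) cannot be dropped. Suppose that $X\ne\{0\}$, that $F$ contains the closed ball of center $z_0$ and radius $2\delta>0$, and that $\Omega$ has a subset of measure $1/2$. Fix $v$ with $\|v\|=\delta$. Every $A\in\mathcal N$ within $\delta$ of the constant mapping $z_0$ is the mean of a family taking the values $A+v$ and $A-v$ with equal probabilities. Such a family has no almost common fixed point. Hence every residual subset of $\mathcal N_\Omega$ contains inconsistent problems.

**Remark 4.3.** Condition (P) is needed only in order to apply Lemma 3.5. We do not know whether the exceptional sets are σ-porous without it, for instance when $F$ is the unit ball of $L^1[0,1]$ with its usual norm.
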